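# On the exact dimension needed to reduce homothety invariant classes of convex-valued set optimization problems to vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Some classes of set optimization problems can be solved by replacing each image set with a vector. We determine when this is possible, allowing any map on the image sets, even a discontinuous one, and any convex ordering cone in a finite dimensional space. The image sets are compact subsets of $\mathbb R^m$, ordered by a closed, convex, pointed and solid cone. For the $l$-less and $u$-less order relations and every class of convex sets which is invariant under translations and positive scalings, we show that the least possible dimension equals the dimension of an explicit space of restricted support functions. Thus, if any reduction exists, there is a linear one of optimal dimension. For $m\ge2$, ellipsoid-valued problems admit no reduction. For the natural ordering and classes invariant under translations and separate scalings of the objectives, convexity is not needed: an $l$-less reduction exists exactly if every set contains its ideal point. For the set less order relation we obtain the optimal dimension for homothety invariant classes of convex sets which are closed under Minkowski addition.

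**Key Words:** Set optimization, Vector optimization, Order embeddings, Support functions, Test instances

**Mathematics subject classifications (MSC 2020):** 06A06, 49J53, 52A20, 90C29

## 1 Introduction

In the set approach to set optimization, decisions are compared through order relations between their image sets. Eichfelder and Gerlach [2] showed that for translates of a fixed set, for boxes and for balls, such comparisons reduce to comparisons of vectors. They began to draw a line between these problems and those without such a representation. Their results lie on the positive side of this line. The negative side requires an argument against every conceivable reformulation.

For convex values, Jahn [9] gave a vectorization by support functions, in the tradition of the Rådström–Hörmander embedding. Its image space is usually infinite dimensional. This alone excludes nothing: the support functions of centered ellipsoids span an infinite dimensional space, but their squares are quadratic forms and describe the same order. The question is when a nonlinear map, combined with a suitable ordering cone, can do better than support functions.

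Finite dimensional vectorization schemes were developed in [3, 4, 5]. They approximate the solution set of a given problem and recover it in certain cases, using finitely many linear functionals or additional decision variables. This differs from the equivalences in [2], where the vector depends only on the image set and works for every feasible set.

Lower bounds for order representations are known when the map or the target cone is restricted. Componentwise orders lead to the dimension of Dushnik and Miller [1]. Felsner, Fishburn and Trotter [6] exclude representations of certain finite orders by Lorentz cones. Karzand [10] determines the least number of linear scores for polyhedral comparison cones. Linearity theorems such as [11] concern order isomorphisms. To the best of our knowledge, no earlier result determines the reducible classes when both the map and the cone are arbitrary.

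We do this for classes of compact sets in $\mathbb R^m$ which do not depend on the choice of origin and unit of length.

- For sets with convex upper sets $A+C$ and the $l$-less order relation, the least dimension of a reduction is the rank of the support functions on the regular normals of the class (Theorem 3.5).
- If $C=\mathbb R^m_+$ and each objective may be rescaled separately, a class of arbitrary compact sets is reducible for the $l$-less order relation exactly if all its members contain their ideal points (Theorem 3.9).
- For classes of convex sets closed under Minkowski addition and the set less order relation, the span of Jahn's vectorization has the least possible dimension (Theorem 3.10).

The first two statements carry over to the $u$-less order relation by reflection.

The proof magnifies a given reduction near suitable points. Obtaining linear information in this way is familiar from Lipschitz embeddings of Banach spaces [8]. Here, however, the map may be discontinuous, and its derivative may vanish wherever it exists. We replace differentiation by an estimate with small relative error, derived from finite dimensionality and Baire's theorem.

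Section 2 fixes the notions. Section 3 contains a general lower bound and the three characterizations. Section 4 gives test instances on both sides of the line.

## 2 Basics of set optimization and reducibility

Throughout, $C\subset\mathbb R^m$ is a closed, convex and pointed cone with nonempty interior, $C^\star$ is its dual cone, and $e\in\operatorname{int}C$ is fixed. The closed Euclidean unit ball is $\mathbb B$. A *class* is a nonempty family of nonempty compact subsets of $\mathbb R^m$. For such sets we use

$$A\preccurlyeq^l B:\Leftrightarrow B\subset A+C,\qquad A\preccurlyeq^u B:\Leftrightarrow A\subset B-C,$$

and $A\preccurlyeq^sB$ means that both relations hold. We put

$$\sigma_A(u):=\min_{a\in A}\langle u,a\rangle,\qquad H_u:=\{y\in\mathbb R^m\mid\langle u,y\rangle>0\},$$

and write $A\ll B$ if $B\subset A+\operatorname{int}C$. In that case $A\preccurlyeq^lB$ and $B\not\preccurlyeq^lA$, since $\sigma_A<\sigma_B$ on $C^\star\setminus\{0\}$.

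Let $\star\in\{l,u,s\}$. A point $\bar x\in S$ is a *minimal solution* of $\min_{x\in S}F(x)$ if $F(x)\preccurlyeq^\star F(\bar x)$ with $x\in S$ implies $F(\bar x)\preccurlyeq^\star F(x)$. *Efficient solutions* of a vector optimization problem are defined in the same way, using $z\le_Kz':\Leftrightarrow z'-z\in K$ for a convex cone $K\ni0$.

**Definition 2.1.** A *reduction* of dimension $N$ of a class $\mathcal A$ w.r.t. $\preccurlyeq^\star$ consists of a map $f\colon\mathcal A\to\mathbb R^N$ and a convex cone $K\subset\mathbb R^N$ with the following property. For every nonempty set $S$ and every $F\colon S\to\mathcal A$, the minimal solutions of $\min_{x\in S}F(x)$ are exactly the efficient solutions of $\min_{x\in S}f(F(x))$ w.r.t. $K$. The least such $N$ is denoted by $\operatorname{rdim}^\star(\mathcal A)$, with value $\infty$ if there is none. The class is *reducible* if this number is finite.

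Nothing is assumed about $f$, and $K$ need not be closed or pointed. Varying $S$ is essential, since a single nonempty solution set can always be reproduced by an indicator function. Two-element sets $S$ show that $(f,K)$ is a reduction if and only if, for all $A,B\in\mathcal A$,

$$A\preccurlyeq^\star B\ \text{ and }\ B\not\preccurlyeq^\star A\quad\Longleftrightarrow\quad f(B)-f(A)\in K_0:=K\setminus(-K).\tag{1}$$

The set $K_0$ is convex and closed under multiplication by positive numbers.

Since $A\preccurlyeq^uB$ is equivalent to $-B\preccurlyeq^l-A$, we have $\operatorname{rdim}^u(\mathcal A)=\operatorname{rdim}^l(\{-A\mid A\in\mathcal A\})$. We therefore do not state the $u$-less results separately.

A class $\mathcal A$ is *homothety invariant* if $y+\lambda A\in\mathcal A$ for all $A\in\mathcal A$, $y\in\mathbb R^m$ and $\lambda>0$. We write $\mathcal A(O)$ for the members contained in $O$, and $\mathcal A^+$ for $\mathcal A$ together with all singletons. In arguments of maps we identify $\{q\}$ with $q$.

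If $A+C$ is convex, a unit vector $u$ is a *regular normal* of $A+C$ if it is the only inner unit normal at some boundary point. Such a vector lies in $C^\star$. We need two known results.

**Theorem 2.2.** *Let $A,B\subset\mathbb R^m$ be nonempty and compact.*

*(i) [12, Theorem 18.8] If $A+C$ is convex, it is the intersection of the half-spaces $\{y\mid\langle u,y\rangle\ge\sigma_A(u)\}$ over its regular normals $u$.*

*(ii) [9, Theorem 2.1] For unit vectors $u\in C^\star$ put $v(A)(u):=(\sigma_A(u),-\sigma_A(-u))$. If $A$ and $B$ are convex, then $A\preccurlyeq^sB$ holds if and only if $v(A)\le v(B)$ pointwise and componentwise.*

## 3 Reducible and irreducible classes of set optimization problems

### 3.1 A lower bound for arbitrary reductions

In this subsection $\mathcal A$ is homothety invariant, $O\subset\mathbb R^m$ is nonempty and open, and $(f,K)$ is a reduction of $\mathcal A(O)$ w.r.t. $\preccurlyeq^l$ of dimension $N$. No convexity is assumed. We first pass to a closed pointed cone and extend the map to singletons.

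**Lemma 3.1.** *There are an open ball $Q\subset O$, a Euclidean space $Z$ with $\dim Z\le N$, a closed convex pointed cone $P\subset Z$, and a map $\varphi\colon\mathcal A^+(Q)\to Z$ such that:*

*(i) $X\preccurlyeq^lX'$ implies $\varphi(X)\le_P\varphi(X')$.*

*(ii) If $q\in Q$, $B\in\mathcal A$ and $0\in B+C$, then $\varphi(q+tB)\to\varphi(q)$ as $t\downarrow0$.*

*(iii) If $q,q'\in Q$ and $q'-q\in\operatorname{int}C$, then $\varphi(q')-\varphi(q)\in\operatorname{int}P$.*

*(iv) If $A\in\mathcal A(Q)$ and $q\in Q\cap\operatorname{bd}(A+C)$, then $\varphi(q)-\varphi(A)\in\operatorname{bd}P$.*

*Proof.* Choose an open ball $Q\subset O$ for which

$$W:=\operatorname{span}\{f(B)-f(A)\mid A,B\in\mathcal A(Q)\}$$

has minimal dimension. After subtracting a constant, $f$ maps $\mathcal A(Q)$ into $W$. By minimality, $f(\mathcal A(Q'))$ affinely spans $W$ for every open ball $Q'\subset Q$.

Let $\bar K:=\operatorname{cl}(K_0\cap W)$. Let $Z$ be the orthogonal complement of $\bar K\cap(-\bar K)$ in $W$, and let $\pi\colon W\to Z$ be the orthogonal projection. Then $P:=\pi(\bar K)=\bar K\cap Z$ is a closed convex pointed cone. A convex subset of $W$ has the same interior as its closure, so $\pi^{-1}(\operatorname{int}P)\subset K_0$. For $h:=\pi\circ f$ and $A,B\in\mathcal A(Q)$, (1) gives

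$$A\ll B\Rightarrow h(A)\le_Ph(B),\qquad h(B)-h(A)\in\operatorname{int}P\Rightarrow A\preccurlyeq^lB.\tag{2}$$

Every $X\in\mathcal A^+(Q)$ is the Hausdorff limit of sets $B_n\in\mathcal A(Q)$ with $B_n\ll B_{n+1}\ll X$. For $X\in\mathcal A$ take $X-2^{-n}e$. For $X=\{q\}$ take $q+2^{-n}B$, where $B\in\mathcal A$ lies in a small neighborhood of $-e$. In both cases $n$ is taken large.

There is also a set $B'\in\mathcal A(Q)$ with $X\ll B'$. The sequence $h(B_n)$ is increasing and bounded above by $h(B')$. Since $P$ is closed and pointed, its order intervals are compact and the sequence converges. Let $\varphi(X)$ be the limit. If $B\ll X$, then $B\ll B_n$ for large $n$. Hence $\varphi(X)$ is the least upper bound of

$$\{h(B)\mid B\in\mathcal A(Q),\ B\ll X\}.$$

This proves (i). Moreover, $X\ll B'$ implies $\varphi(X)\le_Ph(B')$.

For (ii), let $(B_n)$ be the sequence for $\{q\}$. For fixed $n$ and small $t$ we have $h(B_n)\le_P\varphi(q+tB)\le_P\varphi(q)$. These compact order intervals decrease to $\{\varphi(q)\}$.

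For (iii), take a small ball $Q'$ around $(q+q')/2$. All $B\in\mathcal A(Q')$ satisfy $\{q\}\ll B\ll\{q'\}$. Thus the order interval between $\varphi(q)$ and $\varphi(q')$ contains $h(\mathcal A(Q'))$, which affinely spans $Z$. Being convex, the interval has an interior point, and (iii) follows.

For (iv), the difference lies in $P$ by (i). Suppose that it lies in $\operatorname{int}P$. Then $h(B_n)-\varphi(A)\in\operatorname{int}P$ for some member $B_n$ of the sequence for $\{q\}$. For small $t>0$ we have $h(A-te)\le_P\varphi(A)$, so (2) gives $B_n\subset A-te+C$. Letting $t\downarrow0$ yields $B_n\subset A+C$. But then $q\in B_n+\operatorname{int}C\subset\operatorname{int}(A+C)$, a contradiction. □

The next definition describes the directions $u$ for which we can recover $\sigma_X(u)$ from a reduction. In the convex case it will be used only with $T=A+C$ and $M=0$. The general form is needed in Section 3.3.

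**Definition 3.2.** A unit vector $u\in C^\star$ is a *contact normal* of $\mathcal A$ if there are $A\in\mathcal A$ with $0\in\operatorname{bd}(A+C)$ and a convex set $T$ with $0\in T=T+C\subset A+C$ such that the following holds. Put

$$\mathcal B:=\{B\in\mathcal A\mid 0\in B+C,\ B\subset T\}.$$

For every $X\in\mathcal A(H_u)$ there are $M\ge0$, points $x_0=0,x_1,\dots,x_M$, sets $B_0,\dots,B_M\in\mathcal B$ and numbers $\lambda_0,\dots,\lambda_M>0$ with

$$x_{i+1}\in x_i+\lambda_iB_i+C\quad(0\le i<M),\qquad X\subset x_M+\lambda_MB_M+C.\tag{3}$$

Each point of $H_u$ belongs to a member of $\mathcal A(H_u)$, so such chains also exist for singletons in $H_u$. By convexity, $X$ and all $x_i$ lie in $(\lambda_0+\dots+\lambda_M)T$. In particular,

$$X\in\mathcal A^+(H_u)\quad\Longrightarrow\quad\varepsilon X\subset T\ \text{ for all small }\varepsilon>0.\tag{4}$$

The following estimate is the central step.

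**Lemma 3.3.** *Let $u$ be a contact normal, $\mathcal X\subset\mathcal A^+(\mathbb B)$ a finite family, $\eta\in(0,1)$, and $\Omega\subset Q$ nonempty and open. Then there is a nonempty open set $\Omega'\subset\Omega$ with the following property. For every $y\in\Omega'$ and all sufficiently small $\varepsilon>0$ there is an affine function $\alpha\colon Z\to\mathbb R$ such that $G(X):=\alpha(\varphi(y+\varepsilon X))$ satisfies $G(-u)=0$, $G(u)=1$, and*

$$0\le(1-\eta)G(X)\le G(X')\tag{5}$$

*for all $X,X'\in\mathcal X$ with $-1<\sigma_X(u)<\sigma_{X'}(u)$.*

*Proof.* Choose an open ball $\Omega_0$ with closure in $\Omega$. Take $A$, $T$ and $\mathcal B$ from Definition 3.2, scaled down so that $q+A\subset Q$ for all $q\in\Omega_0$.

For each pair $X,X'$ in question, choose $x\in X$ with $\langle u,x\rangle=\sigma_X(u)$ and $\theta>0$ with $X'-x-\theta e\subset H_u$. Fix a chain (3) for $X'-x-\theta e$. Let $\mathcal B_0$ be the finite family of the sets $B_i$ in all these chains. By shrinking these sets and enlarging the $\lambda_i$, we may assume that

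$$B\subset\tfrac12T,\qquad q+tB\subset Q\qquad(B\in\mathcal B_0,\ q\in\Omega_0,\ 0<t\le1).$$

Choose $\delta\in(0,1)$ with $(1-\delta)^{M+1}\ge1-\eta$ for all the chains.

*Step 1: choice of $\Omega'$.* For $q\in\Omega_0$ and $B\in\mathcal B_0$ put $z_{q,B}(t):=\varphi(q)-\varphi(q+tB)$ for $0<t\le1$. Finitely many of these vectors form a basis of their span. By Lemma 3.1(ii), the coordinates of $z_{q,B}(t)$ in this basis tend to zero as $t\downarrow0$. Hence for each $q$ there is $n\in\mathbb N$ such that

$$|\ell(z_{q,B}(t))|\le\delta\sup_{0<s\le1}|\ell(z_{q,B}(s))|\tag{6}$$

for all $B\in\mathcal B_0$, all $0<t\le1/n$ and all linear functionals $\ell$ on $Z$. By Baire's theorem there is one $n$ for which the set $E$ of points $q$ with this property is dense in a nonempty open set $\Omega'\subset\Omega_0$.

*Step 2: choice of the functional.* Fix $y\in\Omega'$. Let $\varepsilon$ be so small that $y+\varepsilon\mathbb B\subset\Omega'$, and put $p:=y-\varepsilon u$. By Lemma 3.1(iv), some nonzero $\ell\in P^\star$ vanishes at $\varphi(p)-\varphi(p+A)$. Define

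$$g(Y):=\ell(\varphi(Y)-\varphi(p)),\qquad Y\in\mathcal A^+(Q).$$

This function is monotone w.r.t. $\preccurlyeq^l$, and $g(p)=g(p+A)=0$. In particular, $g(Y)\ge0$ whenever $Y\subset p+T$.

Let $q\in E\cap(p+\frac12T)$ and $B\in\mathcal B_0$. For $0<s\le1$ we have $q+sB\subset p+T$, and therefore $0\le\ell(z_{q,B}(s))\le g(q)$. Now (6) gives

$$g(q+tB)\ge(1-\delta)g(q)\qquad(0<t\le1/n).\tag{7}$$

*Step 3: following a chain.* Consider a pair $X,X'$ and its chain. Since $u+X\subset H_u$, (4) gives $g(y+\varepsilon X)\ge0$ for small $\varepsilon$. For small $\varepsilon$ we also have, for $i=0,\dots,M$,

$$\varepsilon\lambda_i\le\tfrac1n,\qquad\varepsilon(u+x+x_i)\in\tfrac12T,\qquad y+\varepsilon\Big(x+x_i+\tfrac{i+1}{M+2}\theta e\Big)\in\Omega'.$$

By density we find points $q_i=y+\varepsilon(x+x_i+c_i)\in E$ with $0\le_Cc_0\le_C\dots\le_Cc_M\le_C\theta e$. They lie in $p+\frac12T$. The choice of $x$ and (3) yield

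$$y+\varepsilon X\preccurlyeq^l\{q_0\},\qquad q_i+\varepsilon\lambda_iB_i\preccurlyeq^l\{q_{i+1}\}\quad(i<M),\qquad q_M+\varepsilon\lambda_MB_M\preccurlyeq^ly+\varepsilon X'.$$

Applying (7) at $q_0,\dots,q_M$, we obtain

$$g(y+\varepsilon X')\ge(1-\delta)^{M+1}g(q_0)\ge(1-\eta)g(y+\varepsilon X)\ge0.$$

Finally, fix $\tau>0$ with $2u-\tau e\in H_u$. For small $\varepsilon$, (4) and Lemma 3.1(iii) give

$$g(y+\varepsilon u)>g(y+\varepsilon(u-\tau e))\ge0.$$

Dividing $g$ by $g(y+\varepsilon u)$ proves the assertion. □

**Theorem 3.4.** *Let $\mathcal A$ be homothety invariant, and let $u_1,\dots,u_k$ be contact normals such that the functions $A\mapsto\sigma_A(u_j)$ are linearly independent on $\mathcal A$. Then $\operatorname{rdim}^l(\mathcal A(O))\ge k$ for every nonempty open set $O$.*

*Proof.* Suppose that there is a reduction of dimension $N<k$, and apply Lemma 3.1. The $u_j$ are distinct, and no two are opposite because $\langle u_j,e\rangle>0$. Let $\mathcal X_*$ consist of $\mathcal A^+(\operatorname{int}\mathbb B)$ and the $2k$ singletons $\{u_j\}$, $\{-u_j\}$. For each $j$, every $X\in\mathcal X_*$ other than $\{u_j\}$ and $\{-u_j\}$ satisfies $|\sigma_X(u_j)|<1$.

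Let $\mathcal X\subset\mathcal X_*$ be finite and contain these $2k$ singletons, and let $0<\eta\le\frac12$. Apply Lemma 3.3 to $u_1,\dots,u_k$ in turn, with nested open sets. This gives functions $G_1,\dots,G_k$ with a common $y$ and a common $\varepsilon$. Comparison with $\{u_j\}$ in (5) shows that $G_j$ takes values in $[0,2]$ on $\mathcal X$. Since $\dim Z<k$, there is a unit vector $c\in\mathbb R^k$ such that $\sum_jc_jG_j$ is constant on $\mathcal X$.

Set the $G_j$ equal to zero on $\mathcal X_*\setminus\mathcal X$, and direct the pairs $(\mathcal X,\eta)$ by increasing $\mathcal X$ and decreasing $\eta$. By Tychonoff's theorem, a subnet of the tuples $(c,G_1,\dots,G_k)$ converges pointwise. We keep the notation for the limit. Then $\|c\|=1$, and on $\mathcal X_*$ we have

$$\sum_jc_jG_j\ \text{ is constant},\qquad G_j(-u_j)=0,\qquad G_j(u_j)=1,\tag{8}$$

$$-1<\sigma_X(u_j)<\sigma_{X'}(u_j)\quad\Longrightarrow\quad G_j(X)\le G_j(X').\tag{9}$$

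By (9), the function $\gamma_j(t):=G_j(tu_j)$ is nondecreasing on $(-1,1)$. Moreover, $G_j(X)=\gamma_j(\sigma_X(u_j))$ whenever $\sigma_X(u_j)\in(-1,1)$ is a continuity point of $\gamma_j$.

Let $\chi$ be a smooth function with compact support in $\operatorname{int}\mathbb B$. The function

$$\Phi_j(s):=\int\gamma_j(\langle u_j,x\rangle+s)\chi(x)\,dx=\int\gamma_j(\langle u_j,x\rangle)\chi(x-su_j)\,dx$$

is smooth near zero. Fix $A\in\mathcal A$ and a small $\lambda>0$. Since $\gamma_j$ has at most countably many discontinuities,

$$G_j(x+\lambda A)=\gamma_j(\langle u_j,x\rangle+\lambda\sigma_A(u_j))$$

for almost every $x$ in the support of $\chi$. By (8), the sum $\sum_jc_j\Phi_j(\lambda\sigma_A(u_j))$ is therefore independent of small $\lambda>0$. Differentiating and letting $\lambda\downarrow0$ gives

$$\sum_jc_j\Phi_j'(0)\,\sigma_A(u_j)=0\qquad\text{for all }A\in\mathcal A.$$

Linear independence implies $c_j\Phi_j'(0)=0$ for every $j$ and every $\chi$.

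Suppose that $c_j\ne0$. Then the distributional derivative of $x\mapsto\gamma_j(\langle u_j,x\rangle)$ in direction $u_j$ vanishes on $\operatorname{int}\mathbb B$. Hence the monotone function $\gamma_j$ is constant. Consequently $G_j$ is constant on $\mathcal X_*\setminus\{\{u_j\},\{-u_j\}\}$.

Now choose $i$ with $c_i\neq0$. In the following sum all terms with $j\ne i$ vanish, and (8) gives the contradiction

$$0=\sum_jc_j\big(G_j(u_i)-G_j(-u_i)\big)=c_i.\qquad\square$$

### 3.2 Convex-valued maps

Suppose that $A+C$ is convex for every $A\in\mathcal A$. Let $U$ be the set of all vectors which are a regular normal of at least one of these sets, and put

$$L(\mathcal A):=\operatorname{span}\{\sigma_A|_U\mid A\in\mathcal A\}.$$

We can now prove the main result.

**Theorem 3.5.** *Let $\mathcal A$ be homothety invariant, and let $A+C$ be convex for all $A\in\mathcal A$. Then, for every nonempty open set $O$,*

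$$\operatorname{rdim}^l(\mathcal A)=\operatorname{rdim}^l(\mathcal A(O))=\dim L(\mathcal A).$$

*If this number is finite, it is attained by $f(A):=\sigma_A|_U$ and the closed pointed cone $K$ of nonnegative functions in $L(\mathcal A)$. This pair satisfies $A\preccurlyeq^lB\Leftrightarrow f(A)\le_Kf(B)$.*

*Proof.* The last equivalence follows from Theorem 2.2(i). Hence

$$\operatorname{rdim}^l(\mathcal A(O))\le\operatorname{rdim}^l(\mathcal A)\le\dim L(\mathcal A).$$

Let $u\in U$. After a translation, $u$ is the only inner unit normal of some $T:=A+C$ at $0$. The convex cone generated by $T$ then has closure $\operatorname{cl}H_u$, so it contains $H_u$. A compact set $X\subset H_u$ lies in the convex hull of finitely many points of $H_u$, and thus in $\lambda T=\lambda A+C$ for large $\lambda$. This is (3) with $M=0$ and $B_0=A$. So $u$ is a contact normal.

For each integer $k\le\dim L(\mathcal A)$ there are $A_1,\dots,A_k\in\mathcal A$ and $u_1,\dots,u_k\in U$ such that the matrix $(\sigma_{A_i}(u_j))$ is nonsingular. Theorem 3.4 gives $\operatorname{rdim}^l(\mathcal A(O))\ge k$. □

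For these classes, the existence of any reduction therefore implies the existence of a very regular one. The optimal map respects Minkowski sums and positive multiples, and it is Lipschitz continuous for the Hausdorff metric. The sets themselves are parallel slices of one finite dimensional cone:

$$A+C=\{y\in\mathbb R^m\mid\langle\cdot,y\rangle|_U-f(A)\in K\}.$$

For sets which may also rotate, the criterion becomes independent of $C$.

**Corollary 3.6.** *Let $m\ge2$, and let $\mathcal A$ be a homothety invariant and rotation invariant class of convex sets with nonempty interior. Then $\mathcal A$ is reducible w.r.t. $\preccurlyeq^l$ if and only if there is $n$ such that every $\sigma_A$, $A\in\mathcal A$, agrees on the unit sphere with a polynomial of degree at most $n$.*

*Proof.* Each member has a boundary point with a unique inner unit normal, which can be rotated to any unit vector of $C^\star$. Thus $U$ consists of all these vectors. As $C$ is pointed, $C^\star$ has interior points, so finitely many rotated copies of $U$ cover the sphere. The span of the $\sigma_A$ on the whole sphere is rotation invariant. It is therefore finite dimensional exactly if $L(\mathcal A)$ is. Finally, a rotation invariant space of continuous functions on the sphere is finite dimensional exactly if it consists of sums of spherical harmonics of bounded degree. □

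**Example 3.7.** For $m\ge2$ the class of all full-dimensional ellipsoids is not reducible w.r.t. $\preccurlyeq^l$ or $\preccurlyeq^u$, whatever $C$ is. Indeed, on the sphere $-|u_1|$ is a uniform limit of their functions $\sigma_A$, but not of polynomials of bounded degree.

In contrast, the centered ellipsoids $\Lambda^{1/2}\mathbb B$ with $\Lambda$ positive definite form a reducible class, because

$$\Lambda^{1/2}\mathbb B\preccurlyeq^l\tilde\Lambda^{1/2}\mathbb B\quad\Longleftrightarrow\quad u^\top(\Lambda-\tilde\Lambda)u\ge0\ \text{ for all }u\in C^\star.$$

Their space $L$ is still infinite dimensional, since translations contribute at most $m$ dimensions. Hence translation invariance cannot be omitted from Theorem 3.5.

### 3.3 Maps with arbitrary compact values

Now let $C=\mathbb R^m_+$. We call a class *unit invariant* if it is closed under $A\mapsto y+DA$ for all $y\in\mathbb R^m$ and all diagonal matrices $D$ with positive diagonal. This is natural when the objectives are measured in unrelated units. The *ideal point* of $A$ is $(\min_{a\in A}a_i)_{i=1}^m$.

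For $I\subset\{1,\dots,m\}$ we regard $\mathbb R^I$ as a coordinate subspace and write $y_I$ for the projection of $y$ onto it. The set $\mathbb R^I_{++}$ consists of the vectors in $\mathbb R^I$ whose entries on $I$ are positive.

**Lemma 3.8.** *Let $A$ be nonempty and compact with ideal point $0\notin A$. Let $I$ be an inclusion-minimal index set such that $a_I\ne0$ for all $a\in A$. Then every unit vector in $\mathbb R^I_{++}$ is a contact normal of the class of all sets $y+DA$.*

*Proof.* We have $A\subset\mathbb R^m_+$ and $|I|\ge2$. By minimality, for each $i\in I$ there is $a^i\in A$ which vanishes on $I\setminus\{i\}$. It suffices to find one contact normal $u\in\mathbb R^I_{++}$. Indeed, applying $D$ to the sets in Definition 3.2 then gives the contact normal in direction $D^{-1}u$.

*Step 1: the set $T$.* The set $V:=\mathbb R^I_+\setminus(A_I+\mathbb R^I_+)$ contains a neighborhood of zero in $\mathbb R_+^I$. It is bounded, because $y\in V$ implies $y_i<a^i_i$ for all $i\in I$. Let $p_I$ maximize $\prod_{i\in I}y_i$ over $\operatorname{cl}V$, with maximum $\mu>0$. For $j\notin I$ put $p_j:=1+\max_{a\in A}a_j$. Define the convex set

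$$T:=\Big\{y\ \Big|\ y_I\in\mathbb R^I_{++},\ \prod_{i\in I}y_i\ge\mu,\ y_j\ge p_j-1\ \text{ for }j\notin I\Big\}-p.$$

By maximality of $\mu$ and closedness of $A+C$, we have $0\in T=T+C\subset A-p+C$. Since $p_I\in\operatorname{cl}V$, we also have $0\in\operatorname{bd}(A-p+C)$. We use $A-p$ and $T$ in Definition 3.2.

Let $u\in\mathbb R^I_{++}$ be the unit vector proportional to $(1/p_i)_{i\in I}$. Expanding $\sum_{i\in I}\log(p_i+y_i)$ shows that, for some $\kappa_0>0$, the set $T$ contains all $y$ near zero with $\langle u,y\rangle\ge\kappa_0\|y_I\|^2$.

*Step 2: members of $\mathcal B$.* By Aleksandrov's theorem [7, Section 6.4], the concave function $\sigma_A|_{\mathbb R^I}$ has a second order expansion at every point of a set $\Gamma$ of full measure in $\mathbb R^I_{++}$. For $w\in\Gamma$ let $a(w)$ minimize $\langle w,\cdot\rangle$ over $A$. Then $a(w)_I$ is the gradient at $w$. So there is $\beta>0$ with

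$$\langle w+h,a-a(w)\rangle\ge-\beta\|h\|^2$$

for all $a\in A$ and all small $h\in\mathbb R^I$. Take $h=-\tau(a-a(w))_I$ with a small fixed $\tau>0$. This gives $\kappa(w)>0$ such that

$$\langle w,a-a(w)\rangle\ge\kappa(w)\|(a-a(w))_I\|^2\qquad\text{for all }a\in A.\tag{10}$$

If $Du\in\Gamma$, put $B_D:=D(A-a(Du))$. This set contains zero. By (10), there is $\kappa>0$ such that all its points satisfy $\langle u,y\rangle\ge\kappa\|y_I\|^2$. The same inequality holds on $B_D-e^j$ for every coordinate unit vector $e^j$ with $j\notin I$. By Step 1, small positive multiples of $B_D$ and of $B_D-e^j$ belong to $\mathcal B$.

*Step 3: the convex cone generated by $C$ and the members of $\mathcal B$ contains $H_u$.* Let $\langle z,\cdot\rangle$ be nonnegative on this cone. By separation, it suffices to show $z\in\mathbb R_+u$. Testing on $C$ and on the points $-e^j$, $j\notin I$, gives $z\in\mathbb R^I_+$.

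Let $R$ be the diagonal map on $\mathbb R^I$ with entries $(u_i+z_i)/u_i$. For $w=Du\in\Gamma$ we have $D(u+z)=Rw$. Since $\langle u+z,\cdot\rangle\ge0$ on $B_D$, the point $a(w)$ also minimizes $\langle Rw,\cdot\rangle$ over $A$. If $Rw\in\Gamma$, then (10) implies $a(Rw)_I=a(w)_I$. For almost every $w$, all $R^nw$ with $n\ge0$ belong to $\Gamma$. By induction, $a(w)$ then minimizes $\langle R^nw,\cdot\rangle$ for all $n$.

Suppose that $R$ is not a multiple of the identity. Let $J\subsetneq I$ be the set of positions of its largest entry, and fix $i\in J$. Normalizing $R^nw$ and passing to the limit shows that $a(w)$ minimizes $\langle w_J,\cdot\rangle$. This minimum is zero by minimality of $I$. Hence $a(w)_i=0$, and for almost every $w$ we obtain

$$\Big(\min_{j\in I\setminus\{i\}}w_j\Big)\min_{a\in A}\sum_{j\in I}a_j\le\sigma_A(w)\le w_ia_i^i.$$

The second factor on the left is positive. The inequality therefore fails on the open set where $w_i$ is sufficiently small relative to the other entries. This contradiction shows $z\in\mathbb R_+u$.

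*Step 4: the chains.* Let $X=y+DA\subset H_u$. Choose a small $\theta>0$, and then $D'$ close to $D$ with $D'u\in\Gamma$. The set $X':=y-\theta e+D'A$ satisfies $X'\subset H_u$ and $X\subset X'+C$. Moreover, $X'=d+B_{D'}$ for a point $d\in X'$. By Step 3,

$$d=\sum_{i=0}^{M-1}\lambda_ib_i+c\qquad\text{with }\lambda_i>0,\ b_i\in B_i\in\mathcal B,\ c\in C.$$

The partial sums, followed by the set $B_{D'}$, give a chain (3) for $X$. □

**Theorem 3.9.** *Let $C=\mathbb R^m_+$, let $\mathcal A$ be a unit invariant class of compact sets, and let $O$ be nonempty and open. If every $A\in\mathcal A$ contains its ideal point, then $\operatorname{rdim}^l(\mathcal A(O))=m$. Otherwise $\operatorname{rdim}^l(\mathcal A(O))=\infty$.*

*Proof.* In the first case every $A+C$ is a translate of $C$, and Theorem 3.5 gives the value $m$.

Otherwise we may restrict ourselves to the subclass generated by a set $A$ as in Lemma 3.8. Fix $i\in I$. Let $D_t$ multiply the $i$-th coordinate by $t>0$, and let $\mathbf 1_I$ be the indicator vector of $I$. The function

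$$\psi(t):=\sigma_A(D_t\mathbf 1_I)=\min_{a\in A}\Big(ta_i+\sum_{j\in I\setminus\{i\}}a_j\Big)$$

is positive and nondecreasing. It tends to zero as $t\downarrow0$, because $\psi(t)\le ta^i_i$. It is bounded, because some $a\in A$ has $a_i=0$. So it has a finite limit $\psi_\infty>0$ as $t\to\infty$.

We have $\sigma_{D_sA}(D_t\mathbf 1_I)=\psi(st)$. Given $k$, take $s_\nu=r^{2\nu+1}$ and $t_j=r^{-2j}$ for $1\le\nu,j\le k$. As $r\to\infty$, the matrix $(\psi(s_\nu t_j))$ tends to a triangular matrix with diagonal entries $\psi_\infty$. It is therefore nonsingular for large $r$. By Lemma 3.8 and Theorem 3.4, $\operatorname{rdim}^l(\mathcal A(O))\ge k$ for every $k$. □

Consequently, a unit invariant class is reducible for both $\preccurlyeq^l$ and $\preccurlyeq^u$ exactly if every member contains the least and the greatest point of its bounding box. None of the three order relations distinguishes such a set from that box. In this sense the box-valued maps of [2, Section 3.2] are the only examples.

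### 3.4 The set less order relation

Theorem 3.5 applies in particular to the class of singletons. It then says that an open subset of $\mathbb R^m$, ordered by $C$, has no reduction of dimension less than $m$. Indeed, by Theorem 2.2(i) the regular normals of the pointed cone $C$ span $\mathbb R^m$. This special case yields the optimality of Jahn's vectorization.

**Theorem 3.10.** *Let $\mathcal A$ be a homothety invariant class of convex sets which is closed under Minkowski addition. Then*

$$\operatorname{rdim}^s(\mathcal A)=\dim\operatorname{span}\{v(A)\mid A\in\mathcal A\}.$$

*Proof.* The upper bound follows from Theorem 2.2(ii).

For the lower bound, take $A_1,\dots,A_r\in\mathcal A$ with $A_2=A_1+e$, and let $E$ be the span of the $v(A_i)$. The nonnegative functions in $E$ form a closed convex pointed cone $C_E$. Both components of $v(A_2)-v(A_1)=v(\{e\})$ are bounded below by a positive constant, so $C_E$ has interior points.

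The set $O:=\{\sum_it_iv(A_i)\mid t_i>0\}$ is open in $E$. Each $z\in O$ equals $v(A_z)$ for some $A_z=\sum_it_iA_i\in\mathcal A$. By Theorem 2.2(ii), $A_z\preccurlyeq^sA_{z'}$ is equivalent to $z\le_{C_E}z'$. A reduction of $\mathcal A$ thus induces a reduction of the singletons in $O$, and its dimension is at least $\dim E$. Taking the supremum over all choices of the $A_i$ finishes the proof. □

For $C=\mathbb R^m_+$, this shows that the dimensions $2m$ for boxes and $m+1$ for balls in [2, Theorems 3.13 and 3.21] cannot be lowered by any map and any cone. The additional closure assumption cannot be omitted.

**Example 3.11.** Let $C=\mathbb R^m_+$, and let $H$ be compact with bounding box $[0,1]^m$. For $b-a\in\operatorname{int}C$ put

$$A_{a,b}:=\big\{\big((1-h_i)a_i+h_ib_i\big)_{i=1}^m\ \big|\ h\in H\big\}.$$

Then $A_{a,b}\preccurlyeq^sA_{a',b'}$ holds exactly if $a\le_Ca'$ and $b\le_Cb'$. Necessity follows by comparing coordinatewise minima and maxima. Sufficiency follows by comparing points with the same $h$.

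Thus the axis-parallel ellipsoids have a reduction of dimension $2m$ w.r.t. $\preccurlyeq^s$. For $m\ge2$ they have none w.r.t. $\preccurlyeq^l$ or $\preccurlyeq^u$ by Theorem 3.9. By Theorem 3.5, their functions $v(A)$ then span an infinite dimensional space.

## 4 Consequences for set-valued test instances

Test instances built as in [2] have known solution sets because they are reformulated vector optimization problems. We can complement them with instances which provably have no such reformulation. Let $m=2$ and $C=\mathbb R^2_+$.

**Example 4.1.** On $S:=[-1,1]^2\times[0,1]^2$ consider the following maps.

**Test 1:** $\quad F_1(x):=\{(x_1+\xi x_3,\ x_2-\xi x_4)\mid\xi\in[-1,1]\}$.

**Test 2:** $\quad F_2(x):=\{(x_1+\xi_1x_3,\ x_2+\xi_2x_4)\mid\xi_1^2+\xi_2^2\le1\}$.

**Test 3:** $\quad F_3(x):=(F_1(x)+C)\cap((3,3)-C)$.

The first map describes a linear biobjective problem with a single uncertain parameter. For Tests 1 and 2 we use $\preccurlyeq^l$ or $\preccurlyeq^u$, and for Test 3 we use $\preccurlyeq^s$.

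In each case there are no $N$, map $f\colon S\to\mathbb R^N$ and convex cone $K$ for which minimal and efficient solutions agree on all two-element subsets of $S$. Indeed, the ranges of $F_1$ and $F_2$ contain $\mathcal A((-1,1)^2)$ for the unit invariant classes generated by a segment of negative slope and by a disc, respectively. Both classes are invariant under $A\mapsto-A$, so Theorem 3.9 applies to both relations. For Test 3 we have $F_3(x)+C=F_1(x)+C$, while $F_3(x)-C$ is independent of $x$. Hence its set less comparisons are the $l$-less comparisons of Test 1.

Theorem 3.5 also provides reducible instances whose values change their shape and orientation.

**Example 4.2.** For $z\in\mathbb R^5$ let

$$h_z(t):=z_1\cos t+z_2\sin t+z_3+z_4\cos2t+z_5\sin2t.$$

If $z_3\ge3\sqrt{z_4^2+z_5^2}$, then $h_z+h_z''\ge0$. So there is a compact convex set $A_z$ with

$$h_z(t)=\max_{a\in A_z}(a_1\cos t+a_2\sin t).$$

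These sets form a homothety invariant and rotation invariant class which contains the discs. Put $K:=\{z\in\mathbb R^5\mid h_z\ge0\text{ on }[0,\pi/2]\}$. For any map $g\colon S\to\mathbb R^5$ with $g_3\ge3\sqrt{g_4^2+g_5^2}$, define

**Test 4:** $\quad F_4(x):=A_{g(x)}$.

Its minimal solutions w.r.t. $\preccurlyeq^u$ are the efficient solutions of $\min_{x\in S}g(x)$ w.r.t. $K$. By Theorem 3.5, dimension five is optimal for this class. The class of all ellipses also has five parameters, but by Example 3.7 no finite dimension suffices for it.

Two cases remain open. For nonconvex classes which are homothety invariant but not unit invariant, Theorem 3.4 gives only a necessary condition for reducibility. For the set less order relation without closure under Minkowski addition, Example 3.11 shows that a different criterion is needed.
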